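# Towards Tight Bounds for In-context Learning: Worst-case Stability and Generalisation of ReLU Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability has been proposed as an explanation of why gradient-trained Transformers generalise in context. This study determines what it can deliver when only the norms of tokens and weights are bounded. We consider ReLU Transformers without residual connections or normalisation. They are trained with the squared loss on $N$ examples, by $Q\ge2$ steps of mini-batch gradient descent with batch size $B$ and step sizes $k^{-\alpha}$. First, we show that the worst-case uniform stability at depth eight, over all widths and initialisations, has exact order

$$\frac BN\sum_{1\le t\le\min\{Q,\,N/B\}}\min\{1,t^{1-\alpha}\}.$$

Next, we show that for every $\alpha\ne2$ the expected generalisation gap on i.i.d. data attains the same order. At $\alpha=2$ a logarithmic factor remains. These examples use a designed initialisation and width $2^{O(\sqrt N)}+O(Q)$, or polynomial width at a polylogarithmic cost. Finally, we deduce that the sublinear dependence on $Q$ stated by Wang et al. (2026) fails under their boundedness assumption, while their linear dependence on $B$ cannot be improved.

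## 1 Introduction

In-context learning (ICL) lets a trained Transformer answer a query from a few demonstrations. A theory of ICL should explain why training on finitely many prompts transfers to new ones. Algorithmic stability is an attractive tool for this purpose, since it refers directly to the optimiser (Bousquet & Elisseeff, 2002; Hardt et al., 2016).

Recently, Wang et al. (2026) applied it to multi-layer softmax Transformers with ReLU feed-forward blocks, assuming bounded tokens and bounded spectral norms. In their favourable regime they state a stability bound of order $BQ^{\gamma/(1+\gamma)}/N$, where $\gamma$ is a smoothness constant computed from the architecture. They propose tighter bounds as future work.

The factor $B$ is a natural target, since smooth losses do not need it (Nikolakakis et al., 2023). However, the lower bounds in Table 1 are built from freely designed loss functions. They do not show what a norm-bounded network can do when all its weights are trained.

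Table 1: Theoretical contributions.

| | Model | Lower bound on | Batch size |
|---|---|---|---|
| Bassily et al. (2020) | non-smooth convex loss | stability | $1$ or $N$ |
| Amir et al. (2021) | non-smooth convex loss | excess risk | $N$ |
| Zhang et al. (2022) | smooth loss | stability | $1$ |
| Nikolakakis et al. (2023) | smooth loss | gap | any |
| Wang et al. (2026) | bounded ReLU Transformer | none | any |
| This paper | bounded ReLU Transformer | stability and gap | any |

This paper works in the model of Wang et al., with eight layers, one head and all norms at most $3$. There are two main contributions.

**Algorithmic Stability:** An example has no influence before it is first sampled. Afterwards, its influence is limited by the remaining sum of step sizes. Theorem 1 shows that this elementary estimate is essentially attained. Corollary 1 gives the exact worst-case order for $\eta_k=k^{-\alpha}$, with transitions at $\alpha=1$ and $\alpha=2$.

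**Generalisation Lower Bounds:** Instability alone does not imply overfitting. Theorem 2 constructs an initialisation from which gradient descent writes an error-correcting encoding of the visited prompts into the weights. The forward pass then decodes it. For $\alpha\neq2$ and sufficient width, Theorem 3 concludes that the expected gap matches the stability bound, so no other proof technique gives a better width-free guarantee. For $\alpha\le1$, the worst-case gap is proportional to the fraction of the data visited.

## 2 Related Work

One line of work studies the stability of gradient methods. Hardt et al. (2016) introduced the coupling at the first visit to the replaced example, and our upper bound is that coupling. Zhang et al. (2022) and Nikolakakis et al. (2023) examine tightness for smooth losses. Bassily et al. (2020) and Amir et al. (2021) show that non-smoothness lets a small perturbation redirect later gradients. Schliserman et al. (2024) store the sample in small components of the iterate. We borrow both ideas. Here they must work inside a network whose gradient has bounded norm and whose every layer moves.

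A second line studies what networks can be made to do. Abbe & Sandon (2020) and Abbe et al. (2021) design networks on which gradient descent stores samples and emulates other learning algorithms. Our latches and clock follow that idea, but those emulations do not impose constant spectral norms. Near a bounded initialisation, Daniely & Granot (2024) prove nearly width-free sample complexity for two-layer networks. They and Magen & Shamir (2023) also give capacity lower bounds using Lipschitz maps that are not element-wise. Those lower bounds do not concern the weights reached by training.

The coding ingredients are classical: local decoding of Reed–Muller codes (see Yekhanin, 2012) and Maiorana–McFarland bent functions (McFarland, 1973). We prove the facts about them that we use.

## 3 Problem Setup

An example is a prompt $\mathbf P\in\mathbb R^{N_p\times D}$ with a response token $C\in\mathbb R^D$. We use one-token responses and uniform sample weights.

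### 3.1 Transformer Architecture

Following Wang et al., a Transformer $\mathcal T_\theta$ is a composition of $L$ blocks $\mathbf H\mapsto\mathrm{ReLU}(\mathcal A(\mathbf H)W_1)W_2$, where

$$\mathcal A(\mathbf H)=\sum_{m=1}^{N_a}\mathrm{softmax}(\mathbf HW_{Q,m}W_{K,m}\mathbf H^\top)\,\mathbf HW_{V,m}W_{O,m}.$$

All weight matrices are $D\times D$. The prediction is the last row of the output. The loss $\ell$ is its squared distance from $C$.

### 3.2 Training with Mini-batch Gradient Descent

Let $S=(Z_1,\dots,Z_N)$, $1\le B\le N$ and $Q\ge2$. At step $k=1,\dots,Q$, a uniform $B$-subset $I_k\subseteq[N]$ is drawn independently, and all parameters are updated by

$$\theta^k=\theta^{k-1}-\frac{\eta_k}{B}\sum_{i\in I_k}\nabla\ell(\theta^{k-1};Z_i),\qquad 0<\eta_k\le1 .$$

Gradients are computed by back-propagation, with any fixed value $\mathrm{ReLU}'(0)\in[0,1]$. Write $\theta_S=\theta^Q$ and

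$$\pi_t=\frac BN\Big(1-\frac BN\Big)^{t-1},\qquad H_t=\sum_{t<k\le Q}\eta_k .$$

Thus $\pi_t$ is the probability that a given index is first visited at step $t$.

## 4 Theoretical Analysis

An *instance* consists of an architecture, an initialisation, a set $\mathcal Z$ of examples and a distribution on $\mathcal Z$.

**Assumption 1.** *[Boundedness] All tokens and responses have norm at most $\kappa$. Along every run on a dataset in $\mathcal Z^N$, all weight matrices have spectral norm at most $\kappa$.*

An instance is *standard* if it satisfies Assumption 1 with $L=8$, $N_a=1$ and $\kappa=3$.

**Definition 1.** *The uniform stability and the expected generalisation gap are*

$$\beta=\sup_{S,S',Z}\mathbb E\,|\ell(\theta_S;Z)-\ell(\theta_{S'};Z)|,\qquad \mathrm{gen}=\mathbb E\big[\mathcal L(\theta_S)-\hat{\mathcal L}(\theta_S)\big].$$

*In the first, $S,S'\in\mathcal Z^N$ differ in one entry, $Z\in\mathcal Z$, and the two runs share their batch indices. In the second, $S$ is i.i.d., and $\mathcal L,\hat{\mathcal L}$ are the population and empirical risks.*

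Exchanging a training example with a fresh one gives $|\mathrm{gen}|\le\beta$ (Hardt et al., 2016, Theorem 2.2).

### 4.1 Algorithmic Stability

We first treat arbitrary step sizes (see Appendix E for the proofs).

**Theorem 1.** *Under Assumption 1,*

$$\beta\le C_{\kappa,L,N_a}\sum_{t=1}^Q\pi_t\min\{1,H_{t-1}\},$$

*whatever the width and prompt length. Conversely, there is an absolute $c>0$ such that, for all $N,B,Q$ and step sizes, some standard instance of width $O(Q)$ has*

$$\beta\ge c\sum_{t=1}^Q\pi_t\min\{1,H_t\}.$$

For polynomial decay, put

$$R=\min\{Q,N/B\},\qquad\varphi(t)=\min\{1,t^{1-\alpha}\},\qquad\Psi=\frac BN\sum_{1\le t\le R}\varphi(t).$$

**Corollary 1.** *[Polynomial Decay] Let $\eta_k=k^{-\alpha}$ with $\alpha\ge0$. The supremum of $\beta$ over standard instances lies between $c_\alpha\Psi$ and $C_\alpha\Psi$.*

**Remark 1.** Theorem 1 of Wang et al. does not hold as stated. In our instances the query and key matrices stay zero, so any positive bound $B_Q=B_K$ on their norms is admissible. Fix the prompt length, and choose this bound so that their Eq. (9) gives $\gamma=1$. Then $DB_QB_K\le1$, so their constants $M_\ell$ and $L_\ell$ are $O(1)$.

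For $\alpha=1$, $B=1$ and $Q=N$, their theorem gives $\beta=O(N^{-1/2})$, whereas our instance has $\beta\ge c$. The reason is that their Hessian calculation applies within one ReLU activation region. The gradient jumps between regions.

### 4.2 Memorisation under Bounded Norms

A standard Transformer is $O(1)$-Lipschitz in its weights. To overfit many examples by a constant amount, it must therefore send neighbouring datasets to well-separated weights. This calls for an error-correcting code that a bounded network can decode.

**Definition 2.** *Let $G$ be a vector space over $\mathbb F_2$ of size $n$, with orthonormal Walsh–Hadamard matrix $\mathsf U$. An $(M,q,n)$ code consists of functions $c_0,\dots,c_M:G\to\{0,1\}$ and subspaces $K_1,\dots,K_M$ of size $q\ge4$. For every $b\in\{0,1\}^M$, the word $w_b=(c_0+\sum_zb_zc_z)\bmod 2$ must satisfy:*

1. *every entry of $\mathsf U(-1)^{w_b}$ is $\pm1$;*
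2. *the number of ones of $w_b$ in each coset of $K_z$ has parity $b_z$.*

**Lemma 1.** *For every $M\ge3$ there is a code with $q=4$ and $n=2^{O(\sqrt M)}$. There is also a code with $q=O(\log^2M)$ and $n=M^{O(1)}$.*

The next theorem is the main construction (see Appendices C and D).

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Fix $B$, $Q$, the step sizes and an $(M,q,n)$ code. Fix also $0<\epsilon\le cq^{-2}$, a time $1\le T<Q$ with $H_T\le2$, a set $J\subseteq[M]$ and a tolerance $\zeta>0$.*

*There is a standard instance of width at most $C(n(M+q)+T)$, with examples $(\mathbf P_z,e_1)$ indexed by types $z\in[M]$, whose prediction at time $t$ has the form $f_t(z)e_1$. For any sequence of batches, let $\tau$ be the first time $t\ge T$ by which every type in $J$ has occurred, or $\infty$ if there is none.*

*a) If $\tau\ge Q$, then $|f_Q(z)|\le\zeta$ for all $z$.*

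*b) If $\tau<Q$, let $b_z$ indicate that type $z$ occurred in the first $\tau$ batches. There are numbers $F,\Gamma$, independent of $z$, such that*

$$|f_Q(z)-F-\Gamma b_z|\le C\epsilon^3H_\tau,\qquad c\le\frac F{\epsilon^2H_\tau}\le C,\qquad \frac c{q^{4}}\le\frac\Gamma{\epsilon^2H_\tau}\le C .$$

*Moreover, $|f_t(z)-f_{t-1}(z)|\le C\epsilon^2\eta_t$ for $\tau<t\le Q$.*

### 4.3 Generalisation Error Analysis

Theorem 2 turns instability into a generalisation gap (see Appendix F).

**Theorem 3.** *Let $\eta_k=k^{-\alpha}$ with $\alpha\ge0$. Put $\Psi'=\Psi$ if $\alpha\ne2$, and $\Psi'=B/N$ if $\alpha=2$. For all $1\le B\le N$ and $Q\ge2$:*

*a) some standard instance of width $2^{O_\alpha(\sqrt N)}+O(Q)$ has $\mathrm{gen}\ge c_\alpha\Psi'$;*

*b) some standard instance of width $C_\alpha N^{O(1)}+O(Q)$ has $\mathrm{gen}\ge c_\alpha\Psi'/\log^{C_\alpha}(2N)$.*

Table 2: Worst-case orders over standard instances, with constants depending on $\alpha$.

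| Decay | Stability | Expected gap |
|---|---|---|
| $0\le\alpha\le1$ | $\min\{1,BQ/N\}$ | the same |
| $1<\alpha<2$ | $BR^{2-\alpha}/N$ | the same |
| $\alpha=2$ | $B\log(2R)/N$ | between $B/N$ and $B\log(2R)/N$ |
| $\alpha>2$ | $B/N$ | the same |

**Remark 2.** For $\alpha\le1$, the worst-case gap is $O(N^{-1/2})$ if and only if $BQ=O(\sqrt N)$. The rate $\tilde O(B/N)$ of Wang et al. for $Q=O(\ln N)$ is optimal up to logarithms for every $\alpha$.

**Remark 3.** For a smooth Lipschitz loss and summable steps, the usual growth recursion gives a gap of $O(1/N)$ at every batch size (Nikolakakis et al., 2023). With ReLU and $B=N$, the gap can be constant after only two steps.

## 5 Conclusion

This study determines the worst-case stability of norm-bounded ReLU Transformers under polynomially decaying steps. It also determines their worst-case gap for $\alpha\ne2$. Two questions remain: the logarithm at $\alpha=2$, and the polylogarithmic loss at polynomial width.

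The examples use uniform attention, exact arithmetic and a designed initialisation, and their constants are small. They do not describe typical training. They show that better width-free guarantees need an assumption beyond bounded norms, such as smooth activations or a restriction on the initialisation.

# Appendix

## A Notations

Write $\sigma$ for ReLU. A neuron is *open* if its pre-activation is positive, and *closed* if it is negative. Norms are Euclidean or spectral unless stated otherwise. The symbols $c,C,O,\Theta$ involve absolute constants only, and $\Theta$ includes positivity.

The construction has a parameter $\nu>0$, chosen last. The symbols $O_*$, $\Theta_*$ and $o(1)$ refer to $\nu\to0$ with everything else fixed. They are uniform over types and batch sequences, since there are finitely many.

We compute parity with the sawtooth

$$\psi_k(y)=\sigma(y)+2\sum_{i=1}^{k-1}(-1)^i\sigma(y-i),$$

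which equals $y\bmod2$ for $y\in\{0,\dots,k\}$.

## B Proof Sketch

**Step 1: Recording.** A path with a very small output weight marks each visited type in the first layer. A chain of such marks counts the steps.

**Step 2: Encoding.** The next layers compute the codeword $w_b$ at a very small scale. It determines which neurons of a *store* are open.

**Step 3: Writing.** After time $\tau$, a *drive* path sends a gradient of order $\epsilon$ through the open store neurons. The codeword grows to size $\Theta(\epsilon H_\tau)$. This destroys the encoder, so the store must preserve its own pattern.

**Step 4: Decoding.** The prompt supplies a Fourier mask that extracts $b_z$. A *veto* neuron passes this bit to the output while blocking the gradient that would disturb the decoder.

## C Codes and Their Decoder (Proof of Lemma 1)

### C.1 Constructing the Codes

Suppose we have functions $c_1,\dots,c_M$ on $X=\mathbb F_2^k$ and subspaces $K_z\subseteq X$ of size $q\ge4$. Suppose also that $c_j$ sums to $\mathbf 1[j=z]$ modulo $2$ over each coset of $K_z$.

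Take $G=X\times X$, let the $c_j$ depend on the first component, use the subspaces $K_z\times\{0\}$, and put $c_0(x,y)=\langle x,y\rangle$. An affine function has even weight on a coset of dimension at least two, so property 2 holds. Property 1 holds because, for any Boolean function $g$,

$$2^{-k}\sum_{x,y}(-1)^{g(x)+\langle x,y\rangle+\langle x',x\rangle+\langle y',y\rangle}=(-1)^{g(y')+\langle x',y'\rangle}.$$

*The first code.* Choose $k=O(\sqrt M)$ with $\binom k2\ge M$, and identify types with pairs $z=\{i,j\}$. Take $c_z(x)=x_ix_j$ and $K_z=\mathrm{span}(e_i,e_j)$. The monomial $c_z$ has a single one in each coset of $K_z$. Every other monomial is constant in some direction of $K_z$, so its sum is even.

*The second code.* Let $h=\lceil\log_2M\rceil$ and $r=\lceil\log M/\log h\rceil\le h$. Let $q$ be the least power of two with $q\ge h^2$. Identify types with points of $Y^r$, where $Y\subseteq\mathbb F_q$ has size $h$.

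The Lagrange polynomial of $z$ on this grid has degree $r(h-1)\le q-1$. Homogenise it to a form $g_z$ of degree $q-1$ on $X=\mathbb F_q^{r+1}$, so that $g_j(1,z)=\mathbf 1[j=z]$. Put $K_z=\mathbb F_q\cdot(1,z)$.

In characteristic two, $\sum_{s\in\mathbb F_q}s^i$ is $0$ for $0\le i<q-1$ and $1$ for $i=q-1$. Hence

$$\sum_sg_j\big(x+s(1,z)\big)=g_j(1,z).$$

Let $c_j$ be $g_j$ followed by an $\mathbb F_2$-linear functional that sends $1$ to $1$. Since $q\le h^3$ and $h^r\le Mh$, we have $n=q^{2(r+1)}\le(Mh^2)^6$. ∎

### C.2 Decoding with Bounded Norms

Define

$$\mu=\frac1{10q^2},\qquad u_b=n^{-1/2}(\mathbf 1-w_b,\;w_b)\in\mathbb R^{2n},\qquad\chi_z=n^{-1/2}\mathbf 1_{G\setminus K_z^\perp}.$$

Then $\|u_b\|=1$ and $\|\chi_z\|\le1$.

**Lemma 2.** *There is a network $\Phi(u,\chi)=\phi^\top\sigma(\Phi_2\,\sigma(\Phi_1(u,\chi)))$ with $\|\phi\|,\|\Phi_1\|,\|\Phi_2\|\le1$ such that, for all $b$, $z$ and $0\le a\le\Lambda$,*

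$$\Phi(au_b,\Lambda\chi_z)=\mu a(1-2b_z).$$

*Proof.* Write $u=(u^+,u^-)$ and $v=\mathsf U(u^+-u^-)$. The first layer computes $\sigma(v-\chi)$, $\sigma(-v-\chi)$ and $\bar u=\sigma(u^++u^-)$. Its norm is at most $2$.

At the stated input, $\bar u=a\mathbf 1/\sqrt n$, and all entries of $v$ are $\pm a/\sqrt n$. Therefore

$$v':=\sigma(v-\chi)-\sigma(-v-\chi)=\mathbf 1_{K_z^\perp}\odot v.$$

The operator $\mathsf U\,\mathrm{diag}(\mathbf 1_{K_z^\perp})\,\mathsf U$ averages over cosets of $K_z$. Hence the $x$-th entry of $\Sigma=\frac q2(\bar u-\mathsf Uv')$ is $a/\sqrt n$ times the number of ones of $w_b$ in $x+K_z$.

The second layer computes $\sigma(\bar u)$ and $\sigma(\Sigma-i\bar u)$ for $0\le i<q$. Its norm is at most $(1+3q^3/4)^{1/2}\le q^{3/2}$. Combining the latter neurons with the coefficients of $\psi_q$ gives $ab_z/\sqrt n$ at every $x$.

Subtract twice this from $\bar u_x$, sum over $x$, and divide by $\sqrt n$. The result is $a(1-2b_z)$, and the output vector has norm at most $5\sqrt q$. Dividing each layer by its norm bound proves the lemma. ∎

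## D The Construction (Proof of Theorem 2)

### D.1 Reduction to a ReLU Network

Initialise all query and key matrices at zero. The output depends on them only through their products, so they stay zero. Attention is then uniform, and the Transformer is a ReLU network applied to the mean token.

We give type $z$ the mean token

$$\bar x_z=(1,\ \sqrt\epsilon\,e_z,\ \sqrt\epsilon\,\chi_z).$$

For any number $N_e$ of demonstrations, this is the mean of the prompt $(X_z,e_1,\dots,X_z,e_1,X_z)$ with $X_z=e_1+\frac{2N_e+1}{N_e+1}(\bar x_z-e_1)$. These tokens have norm at most $2$.

The network has eight *stages*. Stage $l$ maps $h_{l-1}$ to a pre-activation $a_l$, and $h_l=\sigma(a_l)$. Its linear map is a product of trainable *factors*: $W_V,W_O,W_1$ in stage 1, and $W_2,W_V,W_O,W_1$ in later stages. We use column vectors.

In each stage, initialise the first factor applied to a matrix $E_l$ given below, and the others to the identity. The last $W_2$ is the output matrix. Only its first row is non-zero, and this remains true because the other residuals vanish. Unused coordinates are padded with zeros and stay zero.

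For factor $j$ of a stage, let $g^{(j)}$ be its input. Its *signal* $\delta^{(j)}$ is the derivative of $f$ with respect to its output. Write $\delta_l$ for the signal at $a_l$.

A *visit* $p$ is one batch element at one step $k$. Quantities with subscript $p$ are evaluated on that element at $\theta^{k-1}$. With $\omega_p=2\eta_k(1-f_p)/B$, each factor satisfies

$$A^t=A^0+\sum_p\omega_p\,\delta_p\,g_p^\top,\tag{1}$$

where the sum runs over the visits up to step $t$. Telescoping through a stage gives, on any input,

$$a_l=E_lh_{l-1}+\sum_j\sum_p\omega_p\,\langle g_p^{(j)},g^{(j)}\rangle\,\delta_p^{(j)}.\tag{2}$$

We call the double sum the *correction*. Its partial sums over $j$ give the intermediate values within the stage.

The output row changes by $\sum_p\omega_ph_{8,p}^\top$. Its entries therefore never decrease while $f_p<1$.

### D.2 The Initial Network

Let $\lambda=c_0\mu$, where $c_0$ is a small absolute constant. The constant in the hypothesis on $\epsilon$ is chosen afterwards, so that $\epsilon\le\lambda$.

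There are $M+T$ latches, one for each type and one for each of the first $T$ steps. Put $J'=J\cup\{M+T\}$. On an input of type $z$, define

$$\mathrm{en}_j=\begin{cases}\nu^{12}(2\cdot\mathbf 1[j=z]-1),&j\le M,\\ \nu^{12},&j=M+1,\\ \nu r_{j-1}-\nu^{12},&j>M+1.\end{cases}$$

The following table defines $E_1,\dots,E_8$. Constants, the indicators $\mathbf 1[j=z]$ and the mask $\sqrt\epsilon\chi_z$ are read linearly from the input or the carrier.

| Stage | Neurons | Pre-activation |
|---|---|---|
| 1–7 | carrier | a copy of $\bar x_z$ |
| 1 | latch $r_j$ | $\nu^{19}$ |
| 2 | gate $r'_j$ | $r_j+\mathrm{en}_j$ |
| 2 | two bit neurons for each $j$ | $\nu r_j-\nu^{12}$ and $\nu r_j-2\nu^{12}$ |
| 3 | probe $y_3$ | $(M+T)^{-1/2}\sum_jr'_j$ |
| 4–8 | probe $y_l$ | $y_{l-1}$ |
| 3 | parity neurons, $x\in G$, $0\le i\le M$ | $\nu^{13}\big(c_0(x)+\sum_{j\le M}c_j(x)\hat b_j-i\big)$ |
| 3 | drive $d_3$ | $\nu^{15}\big(\frac12+\sum_{j\in J'}(\hat b_j-1)\big)$ |
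| 4 | store $u_x^\pm$, $x\in G$ | $\pm\nu^{16}(1-2\hat w_x)-\nu^2d_3$ |
| 4, 6, 7 | drive $d_l$ | $d_{l-1}$ |
| 5 | drive $d_5$ | $d_4+n^{-1/2}\sum_x(u_x^++u_x^-)$ |
| 8 | drive $d_8$ | $d_7-\nu^{15}/4$ |
| 5, 6 | decoder | hidden layers of $\Phi(u,\sqrt\epsilon\chi_z)$ |
| 7 | veto | output of $\Phi$ |
| 8 | readout $\rho$ | $\lambda d_7-\mathrm{veto}-\nu^{14}$ |

Here $\hat b_j$ is $\nu^{-12}$ times the first bit neuron minus the second. The number $\hat w_x$ is $\nu^{-13}$ times the combination of the parity neurons at $x$ with the coefficients of $\psi_{M+1}$. The initial output is

$$f=\nu^{10}y_8+\epsilon d_8+\lambda\epsilon\rho .$$

Every weight involving $\nu$ is $o(1)$. In particular, the weights from parity neurons to the store are $O_*(\nu^3)$. The remaining weights give $\|E_l\|\le\sqrt5+o(1)$. For $E_5$, the copies, the decoder and the drive contribute at most $1$, $1$ and $3$ to the squared norm, and the other stages are smaller.

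We will see that training moves each matrix by $O(\epsilon)$, so the instance is standard. Its width is $O(n(M+q)+T)$.

At initialisation, each vector $g^{(j)}$ consists of the constant coordinate $1$ and a remainder of norm $O(\sqrt\epsilon)$. The exceptions are the three internal vectors of stage 8, which are $o(1)$. Hence, while all matrices are within $O(\epsilon)$ of their initial values,

$$\langle g_p^{(j)},g^{(j)}\rangle=\begin{cases}O(\epsilon),&l=8,\ j\ge2,\\ 1+O(\epsilon),&\text{otherwise.}\end{cases}\tag{3}$$

### D.3 The Recording Phase

Call latch $j\le M$ *set* at time $t$ if type $j$ has occurred in the first $t$ batches. Call latch $M+k$ set if $k\le t$. Thus $\tau$ is the first time at which all latches in $J'$ are set.

**Claim.** *For $t\le\min\{\tau,Q\}$, all matrices are within $O_*(\nu^{10})$ of their initial values. On every input, the correction is $\Theta_*(\nu^{10})$ at set latches, at their gates and, if $t\ge1$, at the probes. At all other neurons, the correction and its partial sums are $O_*(\nu^{20})$.*

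Substituting the claim into the table gives the following facts at time $t$.

1. All latches and probes are open. A set latch has value $\Theta_*(\nu^{10})$, and an unset latch has value $(1+o(1))\nu^{19}$.
2. The gate of a set latch is open. The gate of an unset latch $j$ is open if $j=z$ or $j=M+t+1$, and closed otherwise.
3. Each $\hat b_j$ is within $o(1)$ of the indicator that latch $j$ is set. Hence $\hat w$ is within $o(1)$ of the codeword of the types seen so far. The store pre-activations are $\pm\nu^{16}(1+o(1))$.
4. The readout is closed. If $t<\tau$, then $d_8$ is closed.
5. If $t=\tau$, all drive neurons are open. The store is open on the support of $u_b$ and closed elsewhere.

We prove the claim by induction. It is trivial at $t=0$. Suppose it holds at some $t<\min\{\tau,Q\}$.

By fact 4, the only open neuron in stage 8 is $y_8$. Its value is $O_*(\nu^{10})$, and its output weight is $\Theta_*(\nu^{10})$. So the next update is $O_*(\nu^{10})$.

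Up to $O_*(\nu^{20})$, the signals can be computed from the initial hidden matrices and the current ReLU slopes. They are $\Theta_*(\nu^{10})$ at the probes, at the open gates and at their latches. They are $O_*(\nu^{20})$ elsewhere. Indeed, an open gate sends a signal through $\mathrm{en}_j$ only to a latch that is already set, or to the carrier with a weight $O_*(\nu^{12})$.

By (3), the inner products within any stage sum to at least $1/2$. Equation (2) and fact 2 now give the claim at time $t+1$.

If $\tau\ge Q$, the claim gives $f_Q=o(1)$. This proves part a).

### D.4 Norm Estimates in the Writing Phase

Now let $\tau<Q$. For $t>\tau$, put $m_t=\sum_{\tau<k\le t}\eta_k\le2$. For a visit at step $k$, write $m_p=m_k$.

From here on, sums over $p$ cover the steps in $(\tau,t]$. Earlier visits contribute $O_*(\nu^{10})$ to (1) and (2). Since $m_t\ge\min_k\eta_k$, any $o(1)$ term can be absorbed into $O(\epsilon^2m_t)$.

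Let $\Delta_t$ be the largest distance of a matrix from its initial value. While $\Delta_t\le1$, the output row has norm at most $2\epsilon+\Delta_t$, and $\|h_8\|\le C\Delta_t+o(1)$. Step $t+1$ therefore changes each matrix by at most $C\eta_{t+1}(\epsilon+\Delta_t)$. By induction,

$$\epsilon+\Delta_t\le(\epsilon+\Delta_\tau)e^{Cm_t},\qquad\text{so}\qquad\Delta_t=O(\epsilon m_t).$$

It follows that the output row and all hidden signals are $O(\epsilon)$, that $\|h_8\|=O(\epsilon m_t)$, and that $m_t\le\sum_p\omega_p\le3m_t$. Step $t$ changes both the output row and $h_8$ by $O(\epsilon\eta_t)$. This gives $|f_t-f_{t-1}|\le C\epsilon^2\eta_t$.

For each visit, signals within one stage differ by $O(\epsilon^2m_p)$. For $l<8$,

$$\delta_{l,p}=\sigma'(a_{l,p})\odot E_{l+1}^\top\delta_{l+1,p}+O(\epsilon^2m_p).\tag{4}$$

Equations (2) and (3) give, at time $t$,

$$a_l=E_lh_{l-1}+s_l+O(\epsilon^2m_t),\qquad s_l=k_l\sum_p\omega_p\delta_{l,p},\tag{5}$$

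where $k_1=3$, $k_8=1$, and $k_l=4$ otherwise. The *shift* $s_l$ does not depend on the input.

We also need a bound at the readout. Let $\upsilon\ge\lambda\epsilon$ be its output weight and $s_\rho\ge0$ its shift. Its signal lies in $[0,\upsilon]$. Since $d_7=O(\epsilon)$, equation (5) gives $\rho\le s_\rho+C\lambda\epsilon$. Step $k$ therefore multiplies $\upsilon+s_\rho$ by at most $1+C\eta_k$. Hence

$$\upsilon=\Theta(\lambda\epsilon),\qquad0\le s_\rho\le C\lambda\epsilon m_t.\tag{6}$$

### D.5 The Codeword Persists

We show that the following hold on every input, at every time $t\ge\tau$.

- **(I1)** All drive neurons are open.
- **(I2)** Each store neuron outside the support of $u_b$ is closed. Its values after each of the four factors have magnitude at most $\nu^2m_{\max\{t,\tau+1\}}$.
- **(I3)** The veto or the readout is closed.

They hold at time $\tau$ by Section D.3. Fix $t>\tau$, and assume they hold at all times in $[\tau,t)$.

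**Signals.** The signal at $d_8$ is at least $\epsilon$, and the signal at $\rho$ is non-negative. By (4) and (I1), every drive signal is $\Theta(\epsilon)$. By (4) and (I3), the signals at the veto, the decoder and the carrier are $O(\epsilon^2m_p)$. On the store coordinates of stage 4 we can therefore write

$$\delta_p^{(j)}=n^{-1/2}\vartheta_p\,\sigma'_p+\mathrm{err}_p^{(j)},\qquad\|\mathrm{err}_p^{(j)}\|=O(\epsilon^2m_p).\tag{7}$$

Here $\vartheta_p=\Theta(\epsilon)$ is the signal at $d_5$, and $\sigma'_p\in[0,1]^{2n}$ lists the ReLU slopes of the store.

**Proof of (I1).** Each drive neuron has shift $\Theta(\epsilon m_t)$, and its term in $E_lh_{l-1}$ is at least $-o(1)$. By (5), it is open and at least $c\epsilon m_t$. It is also at most $C\epsilon m_t$, by the bound on $\Delta_t$.

**Proof of (I2).** Let $x$ index a store neuron outside the support. It was closed at every visit, so $\delta^{(4)}_{p,x}=0$. For $j\le3$, transposing (1) gives

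$$\delta^{(j)}_{p,x}=\delta^{(j+1)}_{p,x}+\sum_{p'}\omega_{p'}\langle\delta_{p'}^{(j+1)},\delta_p^{(j+1)}\rangle\,g^{(j+1)}_{p',x}+O_*(\nu^{10}),$$

where $p'$ ranges over earlier steps of the writing phase. The inner products are $O(\epsilon^2)$, and $|g^{(j+1)}_{p',x}|\le\nu^2m_t$ by induction. So all four signals are $O(\epsilon^2\nu^2m_t)$.

By (2), each of the four values of this neuron at time $t$ equals

$$-\nu^2d_3+O_*(\nu^3)+O(\epsilon^2\nu^2m_t).$$

Since $d_3=\Theta(\epsilon m_t)$, this lies in $[-\nu^2m_t,0)$.

**The store is close to the codeword.** The errors in (7) might close some neurons in the support. We show that few are affected. Taking absolute values entrywise, put

$$\xi=\sum_p\sum_j\frac{\omega_p}{m_p}\,|\mathrm{err}_p^{(j)}|,\qquad\text{so that}\qquad\|\xi\|=O(\epsilon^2).$$

Let $\tau<t'\le t$. Suppose a support neuron $x$ was open on all inputs at all times in $[\tau,t')$. By (2), (3) and (7), its pre-activation at time $t'$ is at least

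$$m_{t'}\big(c\epsilon/\sqrt n-2\xi_x\big)-o(1).$$

Thus every support neuron with $\xi_x\le c\epsilon/(4\sqrt n)$ stays open up to time $t$. By the bound on $\|\xi\|$, there are $O(\epsilon^2n)$ exceptions.

Together with (I2), this gives $\|n^{-1/2}\sigma'_p-u_b\|=O(\epsilon)$ for every visit. Equations (5) and (7) then yield, on every input,

$$u=au_b+O(\epsilon^2m_t),\qquad a=4\sum_p\omega_p\vartheta_p=\Theta(\epsilon m_t).$$

**Proof of (I3).** The shifts of the carrier, the decoder and the veto are $O(\epsilon^2m_t)$. Also, $a\le\sqrt\epsilon$. By Lemma 2, the pre-activation of the veto is

$$\mu a(1-2b_z)+O(\epsilon^2m_t).$$

If $b_z=1$, the veto is closed. If $b_z=0$, it is at least $c\mu\epsilon m_t$. In that case, by (5) and (6), the pre-activation of the readout is at most $(C\lambda-c\mu)\epsilon m_t$. These constants do not depend on $c_0$, so this is negative when $c_0$ is small. The induction is complete.

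### D.6 The Final Prediction

Take $t=Q$, so that $m_t=H_\tau$. Consider the set of latches, gates, probes, store neurons and drive neurons. All initial weights into this set from outside it are $o(1)$. By (5), its values on any two inputs differ by $O(\epsilon^2H_\tau)$.

Let $F$ be the contribution of $y_8$ and $d_8$ to the output on one fixed input. The probe term is non-negative, so $F=\Theta(\epsilon^2H_\tau)$. On any other input, this contribution is $F+O(\epsilon^3H_\tau)$.

By Section D.5, the readout is zero when $b_z=0$. When $b_z=1$, it equals $\lambda d_7+s_\rho+O(\epsilon^2H_\tau)$. Let $\Gamma=\upsilon(\lambda d_7+s_\rho)$, evaluated on the fixed input. By (6), $\Gamma=\Theta(\lambda^2\epsilon^2H_\tau)$. Since $\lambda=\Theta(q^{-2})$, part b) follows. ∎

## E Algorithmic Stability (Proofs of Theorem 1 and Corollary 1)

### E.1 Upper Bound

In this subsection, constants depend on $\kappa$, $L$ and $N_a$. Measure a matrix of tokens by its largest row norm. Softmax rows are probability vectors, so each block multiplies this norm by at most $N_a\kappa^4$. Hence the hidden states and the loss are bounded.

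Compare two admissible parameter vectors at Frobenius distance $\Delta$, whose inputs to a block differ by $\delta$. Each attention logit differs by $O(\delta+\Delta)$. Since

$$\|\mathrm{softmax}(a)-\mathrm{softmax}(a')\|_1\le2\|a-a'\|_\infty,$$

the outputs of the block differ by $O(\delta+\Delta)$. Induction over the blocks shows that the loss is $O(1)$-Lipschitz in the parameters.

The same estimates apply to the linearised forward pass, with each ReLU replaced by a slope in $[0,1]$. So the back-propagated gradient has norm $O(1)$.

Two runs on neighbouring datasets agree until the differing index is first visited. If this happens at step $t$, their final parameters differ by $O(H_{t-1})$. Their losses then differ by $O(\min\{1,H_{t-1}\})$. Averaging over $t$ proves the upper bound.

### E.2 Lower Bound

Apply Theorem 2 with $M=3$, $q=4$, $J=\{1\}$ and a small absolute $\epsilon$. Let $T\ge1$ be the least time with $H_T\le2$. Then $T<Q$, and the width is $O(Q)$.

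Let $S$ consist of examples of type $2$. Let $S'$ replace one of them by type $1$, and test on type $2$. On $S$, the output has magnitude at most $\zeta$.

On $S'$, a first visit at step $t$ gives $\tau=\max\{t,T\}$. If $t<T$, minimality of $T$ gives $H_T>1$. So $H_\tau\ge\min\{1,H_t\}$ in all cases. For $t<Q$, the output lies between $c\min\{1,H_t\}$ and $1/2$. Averaging over $t$ and taking $\zeta$ small proves the lower bound.

The test example belongs to $S$, so this also covers Definition 3 of Wang et al. ∎

### E.3 Polynomial Decay

We have $\min\{1,H_{t-1}\}\le C_\alpha\varphi(t)$ and $\sum_{t\le R}\pi_t\varphi(t)\le\Psi$. Terms with $t>R$ occur only when $R=N/B$. They contribute at most $\varphi(\lfloor R\rfloor)\le2\Psi$. This proves the upper bound in Corollary 1.

Put $T_0=\max\{1,\lfloor R/2\rfloor\}$, so that $R/4\le T_0\le\min\{R,Q/2\}$. For $t\le T_0$,

$$\pi_t\ge\frac B{2N},\qquad H_t\ge t(2t)^{-\alpha}\ge2^{-\alpha}\varphi(t).\tag{8}$$

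Since $\varphi$ is non-increasing, $\sum_t\pi_t\min\{1,H_t\}\ge2^{-\alpha-3}\Psi$. ∎

## F Generalisation Lower Bound (Proof of Theorem 3)

Apply Theorem 2 with $J=\emptyset$, so that $\tau=T$. Take $M\ge N/\epsilon$, and draw the types $z_1,\dots,z_N$ independently and uniformly from $[M]$. The values of $T$ and $\epsilon$ are chosen below.

The final loss on type $z$ is

$$(1-F)^2-\Gamma'b_z+O(\epsilon^3H_T),\qquad\Gamma'=\Gamma(2-2F-\Gamma)\in[\Gamma,2\Gamma].$$

At most $N\le\epsilon M$ types have $b_z=1$. Hence, for every index $i$,

$$\mathcal L(\theta^Q)-\ell(\theta^Q;Z_i)=\Gamma'b_{z_i}+O(\epsilon^3H_T).\tag{9}$$

Condition on the batch indices. There are three cases.

1. If $i$ is visited by step $T$, then $b_{z_i}=1$. So (9) is at least $(cq^{-4}-C\epsilon)\epsilon^2H_T$.
2. If $i$ is never visited, then (9) has mean zero.
3. If $i$ is first visited at a step $t>T$, then (9) is at least $-C\epsilon^3H_T$. Moreover, $\theta^{t-1}$ is independent of $Z_i$, and the loss on each type changes by at most $C\epsilon^2H_{t-1}$ afterwards. So the mean of (9) is also at least $-C\epsilon^2H_{t-1}$.

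Write $\Pi_T=\sum_{t\le T}\pi_t$. Averaging gives

$$\mathrm{gen}\ge\epsilon^2\Big[(cq^{-4}-C\epsilon)\,\Pi_TH_T-C\sum_{T<t\le Q}\pi_t\min\{\epsilon H_T,H_{t-1}\}\Big].\tag{10}$$

**The case $\alpha\le2$.** Let $T\ge T_0$ be the least time with $H_T\le2$. Then $T<Q$. By minimality and (8),

$$H_T\ge\min\{1,H_{T_0}\}\ge\frac{\varphi(R)}4,\qquad\Pi_T\ge\frac{BR}{8N}\ge\frac{\Pi_Q}8.$$

The last sum in (10) is therefore at most $8\epsilon\Pi_TH_T$. Taking $\epsilon$ to be a small multiple of $q^{-4}$ gives

$$\mathrm{gen}\ge cq^{-12}\,\frac BN\,R\varphi(R)\ge c_\alpha q^{-12}\Psi'.$$

The last step uses $\sum_{t\le R}\varphi(t)\le C_\alpha R\varphi(R)$ for $\alpha<2$, and $R\varphi(R)=1$ for $\alpha=2$.

**The case $\alpha>2$.** Take $T=1$, so that $\Pi_T=B/N$ and $2^{-\alpha}\le H_T\le1$. The last sum in (10) is at most

$$\frac BN\sum_{t\ge2}\min\{\epsilon,C_\alpha t^{1-\alpha}\}\le C_\alpha\frac BN\,\epsilon^{(\alpha-2)/(\alpha-1)}.$$

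Take $\epsilon=c_\alpha q^{-4(\alpha-1)/(\alpha-2)}$ with $c_\alpha$ small. Since $\Psi\le C_\alpha B/N$, we obtain $\mathrm{gen}\ge c_\alpha q^{-C_\alpha}\Psi$.

**Choice of code.** For part a), use the first code of Lemma 1. Then $q=4$, $\epsilon$ depends only on $\alpha$, and $M=O_\alpha(N)$ suffices.

For part b), use the second code. Now $\epsilon\ge c_\alpha\log^{-C_\alpha}M$, so $M=\lceil C'_\alpha N^2\rceil$ satisfies $M\ge N/\epsilon$ for a large enough $C'_\alpha$. In both cases, the width bound follows from Theorem 2. ∎
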